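# The Exact Price of Uncertainty About the Input Distribution in Pattern Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Vidyasagar showed that the slightest nonparametric uncertainty about the input distribution destroys uniform consistency unless the VC dimension is finite. They asked how the attainable accuracy trades off against the amount of uncertainty. This paper determines the tradeoff. If a class of infinite VC dimension is learnable under an arbitrary family of measures, and a fraction $\lambda$ of the input distribution is left unspecified, then the optimal excess error is exactly $\min\{\lambda,(\lambda+(1-\lambda)h)/2\}$, where $h$ is the Vapnik–Chervonenkis entropy rate. Hence, for small $\lambda$, every learnable class pays $0$, $\lambda/2$, or $\lambda$, and uniform convergence is what separates the last two cases. The formula has a finite-sample form that loses only a factor in the sample size, independent of the class and the family. For total variation neighborhoods there is a sharp threshold at $\lambda=h$, beyond which knowledge of the family is of no use. For totally bounded families, the tradeoff is found for all classes, learnable or not.**

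***Index Terms*—Pattern classification, PAC learning, class of distributions, minimax risk, VC entropy, uniform convergence, reject option.**

## I. Introduction

In two-class pattern classification, one observes independent labeled feature vectors and seeks a classifier nearly as good as the best member of a class $\mathcal D$ of decision rules. Whether this is possible depends on what is known about the distribution of the features. If nothing is known, the criterion is finite VC dimension [4]. If the distribution is known exactly, it is finite metric entropy [2]. Between these lies a third classical condition, the vanishing of the VC entropy rate $h$, which characterizes uniform convergence of empirical probabilities [21]. This condition is sufficient for learning but is not necessary.

Kulkarni and Vidyasagar [15] studied what happens when the distribution is known only approximately. They proved that learning to arbitrary accuracy over a neighborhood of any radius $\lambda>0$ requires finite VC dimension. They also proved that accuracy $4\lambda$ remains attainable around a single measure under which the class is learnable. Their paper closes by asking whether such a tradeoff holds around an arbitrary family of measures.

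The present paper answers this question and computes the tradeoff. The results are as follows.

i) Under $\lambda$-contamination of an arbitrary family, a learnable class of infinite VC dimension has optimal accuracy $\min\{\lambda,(\lambda+(1-\lambda)h)/2\}$. For small $\lambda$ this is $\lambda/2$ if uniform convergence holds and $\lambda$ if it fails.

ii) The formula also holds at finite sample sizes, with $h$ replaced by the entropy per point of a sample of proportional size. When the three classical complexities are far apart, the minimax learning curve is therefore a staircase. It falls to $\lambda$ when the nominal problem becomes learnable, to $\lambda/2$ when uniform convergence sets in, and to $0$ when the sample size passes the VC dimension.

iii) For total variation neighborhoods of radius $\lambda\ge h$, the optimal accuracy is $\min\{\lambda+h,1\}/2$, for every family and every class of infinite VC dimension. It is attained without using the family. For smaller radii, matching examples are given for both the upper and the lower bound. One of them shows that the question in [15] has a negative answer.

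iv) For totally bounded families, an explicit formula covers all radii and all classes, including those that are not learnable.

Everything is proved with a reject option of cost $\rho\le1/2$ [5], ordinary classification being the case $\rho=1/2$. The two prices $\lambda/2$ and $\lambda$ then become $\rho\lambda$ and $\lambda$, whose ratio is unbounded.

After [15], the closest work concerns distributional assumptions that must be tested from data. Gollakota, Klivans, and Kothari [9] showed that uniform convergence is necessary and sufficient for testable learning. Dughmi and Pour [7] compared the one-inclusion learner with error rates that can be certified from unlabeled data. Both use a large empirical measure as a decoy for the nominal one, and both lose a constant factor in the error and a square in the sample size. A decoy of this kind is used here too, with neither loss. Rejection under covariate shift is studied in [8], and exponential lower bounds for convex sets under shift appear in [14]. Optimal errors for VC classes with corrupted training data are obtained in [3]. Here, by contrast, training and test data have the same distribution, and only the prior knowledge is imperfect.

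One departure from [15] should be noted: the classifier produced need not belong to $\mathcal D$. The lower bounds thus apply to both models. The upper bounds involving $h$ use this freedom.

## II. Formulation and Previous Results

The feature space $X$ is standard Borel. The class $\mathcal D$ consists of measurable maps $D:X\to\{0,1\}$ and is taken to be countable, to avoid questions of measurability. The family $\mathcal P$ is any nonempty set of probability measures on $X$. Entropies and $\log$ are to base 2, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. We use Pinsker's inequality in the weak form $\mathrm{TV}\le\sqrt{\mathrm{KL}}$.

Fix $\rho\in(0,1/2]$. A *classifier* is a measurable map $g:X\to\{0,1,*\}$. Its loss $\ell(g(x),y)$ is $0$ for a correct label, $1$ for a wrong label, and $\rho$ for the rejection $*$. When $\rho=1/2$, rejection amounts to tossing a coin. For a finite measure $\nu$ on $X\times\{0,1\}$, put
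$$R_\nu(g)=\int\ell(g(x),y)\,d\nu,\qquad R_\nu^*=\inf_{D\in\mathcal D}R_\nu(D).$$
Also put $d_P(g,D)=\int\ell(g(x),D(x))\,dP$. If $\nu$ has marginal $P$, then
$$R_\nu(g)\le R_\nu(D)+d_P(g,D).\tag{1}$$

*Definition 1:* For a family $\mathcal Q$, let
$$e_m(\mathcal Q)=\inf\ \sup_\nu\ \big[E R_\nu(g)-R_\nu^*\big].$$
The infimum is over measurable, possibly randomized, estimators that produce $g$ from $m$ independent samples of $\nu$. The supremum is over all distributions $\nu$ with marginal in $\mathcal Q$. The *optimal accuracy* is $e(\mathcal Q)=\lim_m e_m(\mathcal Q)$. The class is *learnable* with respect to $\mathcal Q$ if $e(\mathcal Q)=0$.

Clearly $0\le e_m\le\rho$, and $e_m$ is nonincreasing in $m$.

*Definition 2:* The *trace* of $\mathcal D$ on $x^n=(x_1,\dots,x_n)$ is the set of vectors $D(x^n)=(D(x_1),\dots,D(x_n))$. The *VC entropy* $H_n(P)$ is the expected logarithm of its cardinality when $x^n\sim P^n$. Put
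$$h_n=\sup_{P\in\mathcal P}H_n(P)/n,\qquad h=\lim_n h_n=\inf_n h_n.$$

The limit exists because $H_n(P)$ is subadditive in $n$. For the same reason, $h_{kn}\le h_n$.

*Definition 3:* For $0<\lambda<1$, the *contamination neighborhood* $\mathcal C_\lambda(\mathcal P)$ consists of the measures $(1-\lambda)P+\lambda Q$ with $P\in\mathcal P$ and $Q$ arbitrary. The *total variation neighborhood* $\mathcal B_\lambda(\mathcal P)$ consists of the measures within distance $\lambda$ of some $P\in\mathcal P$. The argument $\mathcal P$ is usually omitted, and $\mathcal N$ stands for either $\mathcal C$ or $\mathcal B$.

Note that $\mathrm{TV}(P,Q)\le\lambda$ exactly when $P$ and $Q$ dominate a common measure of mass $1-\lambda$. In particular, $\mathcal C_\lambda\subseteq\mathcal B_\lambda$.

*Theorem 1 ([21], [22, Ch. 5]):* Let $\hat P_n$ be the empirical measure of $n$ samples from $P$. Then $h=0$ if and only if $\sup_{P\in\mathcal P}E\sup_D|\hat P_n(D)-P(D)|\to0$.

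*Theorem 2 ([15]):* Let $\mathcal P=\{P\}$, and require outputs in $\mathcal D$. Then $\mathcal D$ is learnable with respect to $\mathcal N_\lambda$ if and only if its VC dimension is finite. If $\mathcal D$ has a finite $\lambda$-cover under $d_P$, it is learnable to accuracy $4\lambda$ with respect to $\mathcal B_\lambda$.

All upper bounds below pass through the following reduction, which is due in essence to [2] and [11].

*Lemma 1:* Suppose a procedure turns $n$ unlabeled samples into a list of at most $4^n$ classifiers. Suppose that for each $Q\in\mathcal Q$ and $D\in\mathcal D$, with probability at least $p$, the list contains a $g$ with $d_Q(g,D)\le v$. Then some estimator attains $R_\nu(g)\le R_\nu^*+v+\delta$ with probability $1-\beta$, using $n\cdot\mathrm{poly}(1/p,1/\delta,1/\beta)$ samples.

Moreover, suppose an $n$-sample estimator satisfies $E\,d_Q(g,D)\le v\le1$ whenever $Q\in\mathcal Q$ and the labels are given by $D\in\mathcal D$. Then, for $\delta\le1$, such a procedure exists with $v+\delta$ in place of $v$ and with $p=\delta/2$.

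*Proof:* Fix $D$ with $R_\nu(D)\le R_\nu^*+\delta/2$. Merge the lists from $J=\lceil p^{-1}\ln(2/\beta)\rceil$ independent runs. By (1), with probability $1-\beta/2$ some member has risk at most $R_\nu^*+v+\delta/2$. Take $\lceil8\delta^{-2}\ln(4^{n+1}J/\beta)\rceil$ further samples. By Hoeffding's inequality, with probability $1-\beta/2$ they estimate all the risks in the list to within $\delta/4$. Output the member of least empirical risk.

For the second statement, run the estimator on all $2^n$ labelings and apply Markov's inequality. □

It follows that $e(\mathcal Q)$ is also the infimum of the accuracies attainable with arbitrarily high confidence, which is the criterion used in [15]. When $\rho=1/2$ the output can be made binary-valued, since replacing $*$ by the better of the constants $0$ and $1$ does not increase the risk.

## III. Neighborhoods of an Arbitrary Family of Measures

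For $a,b\in[0,1]$, define
$$\Psi_{\mathcal C}(\lambda,b,a)=\min\{\lambda+(1-\lambda)b,\ \rho(\lambda+(1-\lambda)a)\},$$
$$\Psi_{\mathcal B}(\lambda,b,a)=\min\{\lambda+b,\ \rho(\lambda+a),\ \rho\}.$$
Both functions are nondecreasing and 1-Lipschitz in each argument. The first term in each is the cost of trusting the nominal family. The second is the cost of ignoring it and rejecting where the data leave the label open. The main theorem shows that, once the nominal problem can be learned, nothing improves on the better of these two strategies.

*Theorem 3:* For each $\delta\in(0,1)$ there is an integer $C\le\mathrm{poly}(1/\delta)$ such that the following hold for all $\mathcal D$, $\mathcal P$, $\lambda$, $\rho$, and $m\ge1$.

1) $e_{Cm}(\mathcal C_\lambda)\le\Psi_{\mathcal C}(\lambda,e_m(\mathcal P),h_m)+\delta$.

2) $e_{Cm}(\mathcal B_\lambda)\le\rho\min\{\lambda+h_m,1\}+\delta$, by an estimator that uses neither $\mathcal P$ nor $\lambda$. If $\mathcal P$ is a singleton, then $e_{Cm}(\mathcal B_\lambda)\le\Psi_{\mathcal B}(\lambda,e_m(\mathcal P),h_m)+\delta$.

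3) If the VC dimension is at least $Cm$, then $e_m(\mathcal N_\lambda)\ge\Psi_{\mathcal N}(\lambda,0,h_{Cm})-\delta$ for both kinds of neighborhood. This holds even when the labels are given by a member of $\mathcal D$.

The proof occupies Sections IV and V. We first draw its consequences.

*Corollary 1:* Suppose the VC dimension is infinite. If $\mathcal D$ is learnable with respect to $\mathcal P$, then
$$e(\mathcal C_\lambda)=\min\{\lambda,\ \rho(\lambda+(1-\lambda)h)\}.\tag{2}$$
Whether or not it is learnable,
$$\min\{\lambda,\ \rho(\lambda+h),\ \rho\}\le e(\mathcal B_\lambda)\le\rho\min\{\lambda+h,1\}.\tag{3}$$
The two sides of (3) agree when $\lambda\ge\rho h/(1-\rho)$. The left side is also exact whenever $\mathcal D$ is learnable with respect to $\mathcal P'=\{Q:Q\le P/(1-\lambda)\text{ for some }P\in\mathcal P\}$.

*Proof:* Let $m\to\infty$ and then $\delta\to0$. For the last statement, $\mathcal B_\lambda(\mathcal P)\subseteq\mathcal C_\lambda(\mathcal P')$, so part 1) gives $e(\mathcal B_\lambda)\le\lambda$. □

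*Corollary 2:* Every pair $(\mathcal D,\mathcal P)$ falls under exactly one of the following cases.

1) The VC dimension is finite, and $e(\mathcal C_\lambda)=e(\mathcal B_\lambda)=0$ for all $\lambda$.

2) The VC dimension is infinite, uniform convergence holds, and $e(\mathcal C_\lambda)=e(\mathcal B_\lambda)=\rho\lambda$ for all $\lambda$.

3) The class is learnable with respect to $\mathcal P$, uniform convergence fails, and $e(\mathcal C_\lambda)=\lambda$ for all $\lambda\le\rho h/(1-\rho+\rho h)$.

4) The class is not learnable with respect to $\mathcal P$, and $e(\mathcal C_\lambda)\ge e(\mathcal P)>0$ for all $\lambda$.

*Proof:* Finite VC dimension gives distribution-free learnability and $h=0$ [4], [21]. The rest follows from Theorem 1 and Corollary 1. □

*Corollary 3:* Suppose $e_m(\mathcal P)\le\delta$, the VC dimension is at least $C^2m$, and $h_m-h_{C^2m}\le\delta$. Then
$$\big|e_{Cm}(\mathcal C_\lambda)-\min\{\lambda,\ \rho(\lambda+(1-\lambda)h_m)\}\big|\le2\delta.$$

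*Proof:* Apply part 1) at $m$ and part 3) at $Cm$. □

The hypothesis on $h_m$ can fail for at most $1/\delta$ of the values $m=C^{2j}$. So, between the nominal sample complexity and the VC dimension, the learning curve is determined at all but a bounded number of scales.

## IV. Two Upper Bounds

We begin with a bound for sequential prediction. For $\rho=1/2$ it is the familiar comparison of mistakes with information gain [10]. The factor $\rho$ comes from thinning the sequence in a way that depends on the labels.

*Lemma 2:* Let $V\subseteq\{0,1\}^n$ be nonempty. Let $S$ contain each index independently with probability $2\rho$, and let $V_S$ be the projection of $V$ onto $S$. There is a randomized strategy for predicting $y_1,\dots,y_n$ in turn, each from its predecessors, whose expected total loss is at most $\frac12E\log|V_S|$ for every $y\in V$.

*Proof:* The game is finite. By the minimax theorem, it suffices to bound the Bayes loss when $y$ has an arbitrary distribution on $V$. Given $y_{<i}$, let $t_i\le1/2$ be the probability of the less likely value of $y_i$, with ties broken in a fixed way. The Bayes loss at step $i$ is $\beta_i=\min\{t_i,\rho\}$.

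Given $y$, draw independent bits $S_i$. Let $S_i=1$ with probability $\beta_i/t_i$ if $y_i$ is the less likely value, and with probability $(2\rho-\beta_i)/(1-t_i)$ otherwise. Both numbers lie in $[0,1]$. By construction,
$$\Pr\{S_i=1\mid y_{<i},S_{<i}\}=2\rho.$$
Hence $S$ has the required law, and $S_{>i}$ is independent of $(y_{\le i},S_{\le i})$. Given $y_{<i}$ and all of $S$, with $S_i=1$, the less likely value has probability $\beta_i/(2\rho)\le1/2$.

Let $\eta$ be the binary entropy function, so that $\eta(u)\ge2u$ on $[0,1/2]$. The chain rule gives
$$E\log|V_S|\ge H(y_S\mid S)\ge\sum_iH(S_iy_i\mid S,y_{<i})=\sum_iE\Big[2\rho\,\eta\Big(\frac{\beta_i}{2\rho}\Big)\Big]\ge2\sum_iE\beta_i.\quad\square$$

*Lemma 3:* There is an $n$-sample estimator, depending only on $\mathcal D$ and $\rho$, with the following property. If the marginal is $Q$ and the labels are given by $D\in\mathcal D$, then for all $P$ and $m$,
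$$E\,d_Q(g,D)\le\frac m{2n}+\begin{cases}\rho\big(\lambda+(1-\lambda)H_m(P)/m\big),&Q\in\mathcal C_\lambda(\{P\}),\\ \rho\big(\lambda+H_m(P)/m\big),&Q\in\mathcal B_\lambda(\{P\}).\end{cases}$$

*Proof:* Choose $j$ uniformly from $\{1,\dots,n\}$. To classify $x$, put it in place of $x_j$ and let $V$ be the trace on the resulting sequence. Output the $j$th prediction of the strategy in Lemma 2. For $x\sim Q$ the sequence has law $Q^n$, so $E\,d_Q(g,D)\le E\log|V_S|/(2n)$.

In the first case, draw each point from $P$ with probability $1-\lambda$. On average, $2\rho\lambda n$ points of $S$ are drawn otherwise, and each adds at most one to $\log|V_S|$. The number $N$ of remaining points has mean $2\rho(1-\lambda)n$. They contribute $H_N(P)\le NH_m(P)/m+m$.

In the second case, couple the sequence with a sample from $P^n$ so that each coordinate differs with probability at most $\lambda$. The differing points in $S$ contribute at most $2\rho\lambda n$ on average. The others contribute at most $EH_{|S|}(P)\le2\rho nH_m(P)/m+m$. □

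*Proof of Theorem 3, parts 1) and 2):* It suffices to obtain each term of each minimum up to an absolute multiple of $\delta$. Lemmas 3 and 1, with $n=\lceil m/\delta\rceil$, give the terms involving $h_m$. Adding the constant classifier $*$ to the list gives the term $\rho$. Neither step uses $\mathcal P$ or $\lambda$.

The terms involving $e_m(\mathcal P)$ are trivial for $\lambda\ge1/2$, so let $\lambda<1/2$. Take an $m$-sample estimator for $\mathcal P$ that is within $\delta$ of optimal. Among $4m$ points from $Q=(1-\lambda)P+\lambda Q'$, at least $m$ come from $P$ with probability at least $1/3$, by Markov's inequality. Run the estimator on every subsequence of length $m$ with every labeling. With probability at least $\delta/6$, some output has $d_P(g,D)\le e_m(\mathcal P)+2\delta$. Since $d_Q\le\lambda+(1-\lambda)d_P$, Lemma 1 completes part 1).

If $\mathcal P=\{P\}$, the procedure can draw its own sample from $P$. Since $d_Q\le\lambda+d_P$ for $Q\in\mathcal B_\lambda$, this completes part 2). □

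## V. The Matching Lower Bound

The term $\rho\lambda$ follows from a standard argument.

*Lemma 4:* If $\mathcal D$ shatters $d$ points, then $e_m(\mathcal C_\lambda)\ge\rho\lambda-\sqrt{m/d}$.

*Proof:* Let $Q$ be uniform on these points, and use the marginal $(1-\lambda)P+\lambda Q$ with $P\in\mathcal P$. Let $D$ realize a uniformly random labeling of the $d$ points. The sample carries at most $m$ bits about these $d$ independent labels. By Pinsker's inequality, their posterior laws are on average within $\sqrt{m/d}$ of a fair coin. Against a fair coin, every decision has expected loss at least $\rho$. □

To do better, the contamination must be hidden among typical points of $P$. We place it on a large sample from $P$ and weight its points according to their labels. The right weights depend on what the estimator will come to believe, and this belief depends on the weights. The circle is broken by first revealing so many observations that further ones hardly change the belief. This device is known as pinning or correlation rounding [16], [17]. The set $A$ that emerges below is a finite-sample relative of the sets on which samples are shattered in [19] and [20, Ch. 3].

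Fix $P\in\mathcal P$. For $f:X\to[0,1]$, let $\nu_f$ be the law of $(x,y)$ with $x\sim P$ and $\Pr\{y=1\mid x\}=f(x)$. Put
$$a(f)=\int\eta(f)\,dP,\qquad b(f)=\int\min\{f,1-f,\rho\}\,dP.$$

A *scheme of length $n$* is a random pair $\theta=(x^n,D)$ with $x^n\sim P^n$ and $D\in\mathcal D$. Its *rate* is $H(D(x^n)\mid x^n)/n$. If $D$ realizes a uniformly random element of the trace, the rate is $H_n(P)/n$.

Given $\theta$, draw independent observations $Z_i=(\tau_i,u_i,y_i)$, $i\ge0$, as follows.

- The type $\tau_i$ is a fair bit.
- If $\tau_i=0$, then $u_i$ is a fresh point from $P$. If $\tau_i=1$, then $u_i=x_{I_i}$ for a uniformly random index $I_i$.
- The label is $y_i=D(u_i)$.

Let $\Pi_\theta$ be the law of one observation given $\theta$. Let $\mathcal F_s$ be generated by $Z_1,\dots,Z_s$, and let $\mu_s$ be the law of $Z_0$ given $\mathcal F_s$. Write $f_s(u)$ and $\phi_s(u)$ for the probability that $y_0=1$ given $\mathcal F_s$, $u_0=u$, and $\tau_0=0$ or $\tau_0=1$, respectively. Finally, let $\tilde\mu_s$ be the law under which $\tau$ is fair and $(u,y)$ has law $\nu_{f_s}$ for $\tau=0$ and $\nu_{\phi_s}$ for $\tau=1$.

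*Lemma 5:* Let $w,T$ be positive integers. Consider a scheme of length $n\ge T^2w$ and rate at least $a$. There is $t\le(T-1)w$ such that
$$E\,\mathrm{TV}(\mu_s,\tilde\mu_t)\le3/\sqrt T\quad\text{for }t\le s\le t+w,\qquad E\,a(\phi_t)\ge a-3/\sqrt T.$$

*Proof:* Let $s\le Tw$, and let $\mathcal G_s$ record the types, indices, and points of the first $s$ observations. Given $\mathcal G_s$, the points $x_j$ not yet observed are independent with law $P$. Their mutual informations with the $s$ labels therefore sum to at most $s$. Let $P_s$ be the law of $u_0$ given $\mathcal F_s$ and $\tau_0=1$. Pinsker's inequality and convexity give
$$E\,\mathrm{TV}(P_s,P)\le s/n+\sqrt{s/n}\le2/\sqrt T.\tag{4}$$

The variables $p_s=\Pr\{y_0=1\mid\tau_0,u_0,\mathcal F_s\}$ form a martingale in $[0,1]$. Its increments are orthogonal, so some $t\in\{0,w,\dots,(T-1)w\}$ has $E(p_{t+w}-p_t)^2\le1/T$. It follows that $E|p_s-p_t|\le1/\sqrt T$ for $t\le s\le t+w$.

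To pass from $\mu_s$ to $\tilde\mu_t$, first replace $(f_s,\phi_s)$ by $(f_t,\phi_t)$. The expected total variation cost is $E|p_s-p_t|$. Then replace $P_s$ by $P$, at a cost bounded by (4). This proves the first claim.

For the second, conditioning reduces entropy, so
$$E\int\eta(\phi_t)\,dP_t\ge\frac1n\sum_jH\big(D(x_j)\mid x^n,\mathcal G_t,y_1,\dots,y_t\big)\ge a-\frac tn.$$
The last step uses the independence of $\mathcal G_t$ and $D$ given $x^n$. Now apply (4) and $t/n\le1/T$. □

The next lemma chooses the weights.

*Lemma 6:* Let $f,\phi:X\to[0,1]$ satisfy $a(\phi)\ge3\delta$, and put $K=2/\delta^3$. There are functions $W_0,W_1$ on $X\times\{0,1\}$ with
$$0\le W_0\le1,\qquad0\le W_1\le K,\qquad\int W_0\,d\nu_f=1-\lambda,\qquad\int W_1\,d\nu_\phi=\lambda,$$
such that every classifier has risk at least $\Psi_{\mathcal N}(\lambda,b(f),a(\phi)-2\delta)$ under $W_0\nu_f+W_1\nu_\phi$. For $\mathcal N=\mathcal C$, one can take $W_0\equiv1-\lambda$.

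*Proof:* Let $A=\{x:\delta^2\le\phi(x)\le1-\delta^2\}$. Since $\eta(u)\le2\sqrt u$, we have $P(A)\ge a(\phi)-2\delta\ge\delta$.

Call a measure on $X\times\{0,1\}$ *balanced* if, at almost every $x$, each label carries at least a fraction $\rho$ of the mass. Sums of balanced measures are balanced. Under a balanced measure, every classifier has risk at least $\rho$ times the total mass.

Define $\sigma\le\nu_f$ pointwise, with $t=\min\{f(x),1-f(x)\}$. If $t\ge\rho$, keep all the mass at $x$. Otherwise keep the mass $t$ of the rarer label and mass $t(1-\rho)/\rho$ of the other. Then $\sigma$ is balanced and has mass $b(f)/\rho$. Let $\sigma'$ be the restriction of $\nu_f-\sigma$ to $A\times\{0,1\}$. The mass of $\sigma+\sigma'$ is at least $P(A)$. Put $L=\lambda(1-\rho)/\rho$.

For $\mathcal N=\mathcal C$, take $\sigma_0=(1-\lambda)\sigma$. Take $\sigma_1=(1-\lambda)\sigma'$, scaled down to mass $L$ if its mass is larger. The mass of $\sigma_0+\sigma_1$ is then at least
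$$\min\{(1-\lambda)P(A),\ (1-\lambda)b(f)/\rho+L\}.$$
For $\mathcal N=\mathcal B$, do the same without the factors $1-\lambda$. Then, if necessary, scale both measures down to total mass $1-\lambda$. The mass of $\sigma_0+\sigma_1$ is at least
$$\min\{P(A),\ b(f)/\rho+L,\ 1-\lambda\}.$$
In either case there is an admissible $W_0$ with $W_0\nu_f\ge\sigma_0+\sigma_1$.

Reverse the labels of $\sigma_1$ and multiply by $\rho/(1-\rho)$. The result has mass at most $\lambda$, and its sum with $\sigma_1$ is balanced. Add a multiple of $P|_A$ with fair labels to obtain a measure $\kappa$ of mass exactly $\lambda$. Then $\sigma_0+\sigma_1+\kappa$ is balanced. Since $\rho(L+\lambda)=\lambda$, its mass times $\rho$ is at least $\Psi_{\mathcal N}(\lambda,b(f),P(A))$.

Relative to $P$ times counting measure, $\kappa$ has density at most $1+1/\delta\le2/\delta$. It is carried by $A\times\{0,1\}$, where $\nu_\phi$ has density at least $\delta^2$. So we may take $W_1=d\kappa/d\nu_\phi$. □

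*Lemma 7:* For $0<\delta\le1/5$ there is $C_0\le\mathrm{poly}(1/\delta)$ with the following property. Let $\lambda>2\delta$, and consider a scheme of length $n\ge C_0m$ and rate at least $a\ge5\delta$. Let $b\ge0$ satisfy $\Pr\{b(f_t)<b\}\le\delta/4$ for all $t<n$. Then
$$e_m(\mathcal N_\lambda)\ge\Psi_{\mathcal N}(\lambda,b,a)-11\delta.$$

*Proof:* Put
$$K=2/\delta^3,\qquad\zeta=\delta^3/(64K^3),\qquad T=\lceil(24/(\delta\zeta))^2\rceil,\qquad w=m\lceil16K/\delta\rceil.$$
Let $C_0=T^2\lceil16K/\delta\rceil$, and take $t$ from Lemma 5. Note that $3/\sqrt T\le\delta\zeta/8$.

*Step 1: Fixing the first $t$ observations.* Since $a(\phi_t)\le1$ and $E\,a(\phi_t)\ge a-\delta$, the event $a(\phi_t)\ge a-2\delta$ has probability at least $\delta$. By Markov's inequality, the bounds
$$E[\mathrm{TV}(\mu_s,\tilde\mu_t)\mid\mathcal F_t]\le\zeta,\qquad s\in\{t+1,t+w\},\tag{5}$$
both hold except with probability $\delta/4$. We may therefore fix $Z_1,\dots,Z_t$ so that (5) holds, $a(\phi_t)\ge a-2\delta$, and $b(f_t)\ge b$. All probabilities from now on are conditional on these values.

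*Step 2: The hard distributions.* Apply Lemma 6 to $(f_t,\phi_t)$ with $\lambda'=\lambda-2\delta$ in place of $\lambda$. Put $W(\tau,u,y)=2W_\tau(u,y)\le2K$. Let $\nu^\theta$ be the $(u,y)$-marginal of $W\Pi_\theta$. Its labels are given by $D$, and its marginal on $X$ is
$$W_0(x,D(x))\,P(dx)+\frac1n\sum_jW_1(x_j,D(x_j))\,\delta_{x_j}(dx),$$
where $\delta_x$ denotes a point mass. Let $M_0,M_1$ be the masses of the two terms, and let $M=M_0+M_1$. Call $\theta$ *good* if $|M_0-(1-\lambda')|\le\delta/2$ and $|M_1-\lambda'|\le\delta/2$.

The function $F=W\,1\{\tau=1\}-\lambda'$ has mean zero under $\tilde\mu_t$. Its absolute value and its oscillation are at most $2K$. By conditional independence and (5),
$$E(M_1-\lambda')^2=E[F(Z_{t+1})F(Z_0)]=E\Big[F(Z_{t+1})\int F\,d\mu_{t+1}\Big]\le4K^2\zeta.$$
The same bound holds for $M_0-(1-\lambda')$. Hence $\theta$ fails to be good with probability at most $32K^2\zeta/\delta^2=\delta/(2K)$.

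For good $\theta$, the marginal of $\nu^\theta/M$ dominates $W_0(x,D(x))P(dx)/(1+\delta)$. This measure lies below $P$ and has mass at least $1-\lambda'-3\delta/2\ge1-\lambda$. When $\mathcal N=\mathcal C$, it is a multiple of $P$. Thus $\nu^\theta/M$ has its marginal in $\mathcal N_\lambda$, and its optimal risk is zero.

*Step 3: Simulating the estimator.* Take any $m$-sample estimator whose worst-case expected excess risk over $\mathcal N_\lambda$ is $v\le1$. Accept each of $Z_{t+1},\dots,Z_{t+w}$ independently with probability $W(Z_i)/(2K)$. Given $\theta$ and the number accepted, the accepted pairs are independent samples of $\nu^\theta/M$. For good $\theta$, their number is binomial with mean at least $w/(4K)\ge4m/\delta$. By Chebyshev's inequality, it is below $m$ with probability at most $\delta$.

Let $g$ be the output of the estimator on the first $m$ accepted pairs, or $*$ if there are too few. Since $R_{\nu^\theta}(g)\le2K$ always,
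$$E R_{\nu^\theta}(g)\le(1+\delta)(v+\delta)+\delta\le v+4\delta.$$
On the other hand, $g$ depends only on $\mathcal F_{t+w}$ and independent coins. By (5) and Lemma 6,
$$E R_{\nu^\theta}(g)=E\int W\,\ell(g(u),y)\,d\mu_{t+w}\ge\Psi_{\mathcal N}(\lambda-2\delta,b,a-4\delta)-2K\zeta.$$
The right side is at least $\Psi_{\mathcal N}(\lambda,b,a)-7\delta$. Comparing the two estimates finishes the proof. □

*Proof of Theorem 3, part 3):* We may assume $\delta\le1/5$, and again it suffices to obtain the bound up to an absolute multiple of $\delta$. Take any $C\ge\max\{C_0,\delta^{-2}\}$ and put $n=Cm$. If $\lambda\le2\delta$, there is nothing to prove. If $h_n<6\delta$, then $\Psi_{\mathcal N}(\lambda,0,h_n)\le\rho\lambda+3\delta$, and Lemma 4 applies. Otherwise choose $P\in\mathcal P$ with $H_n(P)/n\ge h_n-\delta$. Apply Lemma 7, with $b=0$, to the scheme that is uniform on the trace. In both lemmas the labels are given by a member of $\mathcal D$. □

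## VI. Totally Bounded Families of Measures

When the nominal family is totally bounded, the assumption of learnability can be removed. Different parts of $\mathcal D$ may then call for different strategies, and the weak topology separates these parts.

*Definition 4:* Let $\mathcal K_P$ be the closure of $\mathcal D$ in the weak topology of $L^2(P)$. It is compact and metrizable, and its members take values in $[0,1]$. For $f\in\mathcal K_P$, let $b_P(f)=\int\min\{f,1-f,\rho\}\,dP$. The *local entropy rate* $h_P(f)$ is the infimum, over neighborhoods $U$ of $f$, of the entropy rate of $\mathcal D\cap U$ under $P$.

*Theorem 4:* Suppose $\mathcal P$ is totally bounded in total variation and $\mathcal D$ has infinite VC dimension. Then, for both kinds of neighborhood and all $\lambda\in(0,1)$,
$$e(\mathcal N_\lambda)=\sup_{P\in\mathcal P}\ \sup_{f\in\mathcal K_P}\Psi_{\mathcal N}\big(\lambda,b_P(f),h_P(f)\big).\tag{6}$$

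*Proof:*

"$\le$" Let $v$ be the right side of (6), and choose a finite $\delta$-cover $\{P_i\}$ of $\mathcal P$. For $f\in\mathcal K_{P_i}$, let $g_f$ be a Bayes classifier for marginal $P_i$ and conditional probability $f$. The map $D\mapsto d_{P_i}(g_f,D)$ extends to a weakly continuous affine function, whose value at $f$ is $b_{P_i}(f)$. So $f$ has an open neighborhood $U$ with two properties:

- $d_{P_i}(g_f,D)<b_{P_i}(f)+\delta$ for all $D\in\mathcal D\cap U$;
- the entropy rate of $\mathcal D\cap U$ under $P_i$ is below $h_{P_i}(f)+\delta$.

Finitely many such sets cover each $\mathcal K_{P_i}$. By coupling, replacing $P_i$ by a measure within distance $\delta$ changes $d_{P_i}$ and $H_k(P_i)/k$ by at most $\delta$.

Form one list from the constant $*$, the finitely many $g_f$, and the outputs on all labelings of the estimators of Lemma 3 for the finitely many classes $\mathcal D\cap U$. For large $n$ it has at most $4^n$ members. For each $Q\in\mathcal N_\lambda$ and $D\in\mathcal D$, with probability at least $\delta/2$ it contains a $g$ with $d_Q(g,D)\le v+4\delta$. Now apply Lemma 1 and let $\delta\to0$.

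"$\ge$" Fix $P$, $f\in\mathcal K_P$, and $m$. Put $a=h_P(f)$. If $a=0$, the required bound is $\rho\lambda$, which Lemma 4 supplies. Otherwise take $\delta<\min\{a/5,\lambda/2\}$ and $n=C_0m$.

Let $U_j$ be a decreasing base of neighborhoods of $f$. In the $j$th scheme, pick a uniformly random element of the trace of $\mathcal D\cap U_j$ on $x^n$, and let $D$ be the first member of $\mathcal D\cap U_j$ realizing it. Each of these schemes has rate at least $a$.

Let $z^n\sim P^n$ be independent of the scheme. Consider the law of $(x^n,D(x^n),z^n,D(z^n))$. Consider also the law obtained by replacing the pairs $(z_i,D(z_i))$ with independent samples of $\nu_f$, independent of the rest. Let $G_j$ be the difference of the two densities, relative to products of $P$ and counting measure. Then $|G_j|\le1$.

For bounded functions $\psi_1,\dots,\psi_n$,
$$\sup_{D\in\mathcal D\cap U_j}\Big|\prod_i\int\psi_i(z,D(z))\,dP-\prod_i\int\psi_i\,d\nu_f\Big|\longrightarrow0.$$
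Hence the integral of $G_j$ against every bounded product function tends to zero. Such functions span a dense subspace of $L^2$, so $G_j\to0$ weakly. By Mazur's lemma, some finite convex combination of the $G_j$ has $L^1$ norm at most $\delta^2/8$.

Mix the schemes with the same coefficients. The rate is still at least $a$, by concavity of entropy. For $t<n$, the observations $Z_1,\dots,Z_t$ can be generated from $(x^n,D(x^n))$, the first $t$ pairs $(z_i,D(z_i))$, and independent coins. Their joint law with $(z_n,D(z_n))$ is therefore within $\delta^2/8$ of a product whose last factor is $\nu_f$. Consequently it is within $\delta^2/4$ of the product of their own law with $\nu_f$. This says that
$$E\int|f_t-f|\,dP\le\delta^2/4.$$
By Markov's inequality, Lemma 7 applies with $b=\max\{b_P(f)-\delta,0\}$. Let $\delta\to0$, and recall that $m$ was arbitrary. □

If $\mathcal D$ has finite covers at every scale under each $P\in\mathcal P$, then its weak and norm closures coincide, and $b_P\equiv0$. Theorem 4 and (3) then give
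$$e(\mathcal B_\lambda)=\min\{\lambda,\ \rho(\lambda+h),\ \rho\},\tag{7}$$
which is the exact form of the tradeoff begun in Theorem 2. Without total boundedness, the other side of (3) can occur instead.

*Theorem 5:* Let $0<a<1$ and $0<\lambda_0\le1-a$. There are $\mathcal D$ and $\mathcal P$ with $h=a$ such that $\mathcal D$ is learnable with respect to $\mathcal P$, even with outputs in $\mathcal D$, and yet
$$e(\mathcal B_\lambda)=\rho\min\{\lambda+a,1\}\quad\text{for all }\lambda\ge\lambda_0.$$

The proof is in the Appendix. Take $a=1-\lambda_0$ and $\rho=1/2$. An arbitrarily small prescribed uncertainty then reduces a learnable problem to guessing. The question in [15] is whether learnability to accuracy $\epsilon$ implies learnability to some accuracy $\nu_1(\epsilon)$ within distance $\nu_2(\epsilon)$ of the family. By Theorem 5, no functions with $\nu_1(\epsilon)<1/2$ and $\nu_2(\epsilon)>0$ work for all classes and families. If $\nu_2$ may depend on the sample complexity, the answer is yes, since a coupling gives $e_m(\mathcal B_\lambda)\le e_m(\mathcal P)+(m+2)\lambda$.

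## VII. Examples

*Example 1:* Let $\mathcal D$ consist of the convex polytopes with rational vertices in $\mathbb R^k$, $k\ge2$. Let $P$ be uniform on the cube or standard Gaussian. The VC dimension is infinite, and uniform convergence holds [18]. It is observed in [15] that convex polytopes are not learnable on any neighborhood of the uniform measure. By Corollary 2, the optimal accuracy is exactly $\rho\lambda$.

In high dimension this limit is preceded by a long plateau. For the Gaussian measure, $e_m(\{P\})\le\delta$ once $m\ge k^{c(\delta)\sqrt k}$ [13]. On the other hand, independent Gaussian points satisfy
$$\Pr\{\langle x_1,x_2\rangle\ge|x_1|^2\}\le E\,e^{-|x_1|^2/2}=2^{-k/2}.$$
So a given point of an $n$-sample is an extreme point with probability at least $1-n2^{-k/2}$. The extreme points are shattered, whence $h_n\ge1-n2^{-k/2}$. By Theorem 3, $e_m(\mathcal N_\lambda)$ is within $2\delta$ of $\min\{\lambda,\rho\}$ throughout
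$$C\lceil k^{c(\delta)\sqrt k}\rceil\le m\le\delta\,2^{k/2}/C.$$

*Example 2:* Let $P$ be uniform on $[0,1]$, and fix $0<a<1/2$. Let $\mathcal D$ contain, for every $j$, the unions of $j$ rational intervals in $[0,a]$ of total length at most $1/j$. This class has finite covers at every scale. It shatters every finite subset of $(0,a)$, so $h=a$. For $\rho=1/2$, (7) has three linear pieces: $\lambda$ up to $a$, then $(\lambda+a)/2$ up to $1-a$, then $1/2$.

*Example 3:* With the same $P$ and $a$, allow all finite unions of rational intervals in $[0,a]$ of total length at most $\beta$, where $0<\beta\le\rho a$. This class is not learnable. Every $f\in\mathcal K_P$ has $b_P(f)\le\beta$ and $h_P(f)\le a$. Both are attained at $f=(\beta/a)1_{[0,a]}$, so Theorem 4 gives $e(\mathcal N_\lambda)=\Psi_{\mathcal N}(\lambda,\beta,a)$.

## VIII. Conclusions

The accuracy attainable under an imperfectly known input distribution has been determined in three situations: i) for every learnable class under contamination of an arbitrary family; ii) for every class under either kind of neighborhood of a totally bounded family; and iii) for every class and every family once the total variation radius reaches $\rho h/(1-\rho)$. Uniform convergence can be dispensed with when the distribution is known exactly, but it controls the minimax risk as soon as that knowledge is imperfect.

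Three questions remain. First, for a class that is not learnable under a general family, Theorem 3 gives only bounds at small radii. Second, the exact tradeoff for estimators confined to $\mathcal D$ is settled here only in Case 3) of Corollary 2, where the construction in Section IV keeps its output in $\mathcal D$ whenever the nominal estimator does. Third, the polynomial $C$ has large degree, and its best order is not determined.

## Appendix: A Counterexample

The construction starts from the example in [6], in the variant used in [12], and attaches to each measure a small atom that names it. The contrast between adding and removing mass was observed for density estimation in [1].

*Proof of Theorem 5:* Let $X_0=\{0,1\}^{\mathbb N}$ and $p_j=1/\log(j+3)$ for $j\ge1$. Under $P_0$, the coordinates are independent and the $j$th equals one with probability $p_j$. For $i\ge1$, obtain $P_i$ by making the $i$th coordinate fair.

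Let $X$ be the disjoint union of $X_0$, $\mathbb N$, and a point $o$. Let $D_j$ be the $j$th coordinate on $X_0$ and zero elsewhere, and let $D_0\equiv0$. Put $\mathcal D=\{D_j:j\ge0\}$ and
$$\mathcal P=\{aP_i+\lambda_0\delta_i+(1-a-\lambda_0)\delta_o:\ i\ge1\}.$$

Under the $i$th measure, $\{D_0,\dots,D_J,D_i\}$ is a $p_J$-cover of $\mathcal D$. Each sample reveals $i$ with probability $\lambda_0$. Lemma 1 therefore gives learnability with outputs in $\mathcal D$. Only points of $X_0$ contribute to the trace, so $h\le a$. Part 2) of Theorem 3 now gives the upper bound on $e(\mathcal B_\lambda)$.

For the lower bound, put $\alpha=\min\{\lambda+a,1\}$ and $Q_i=\alpha P_i+(1-\alpha)\delta_o$. Since $\alpha\ge a+\lambda_0$, the distance from $Q_i$ to the $i$th member of $\mathcal P$ is $\alpha-a\le\lambda$.

Define $\nu$ as follows. With probability $\alpha$, draw $x\sim P_0$ and an independent fair label. Otherwise return $(o,0)$. Every classifier has risk at least $\rho\alpha$ under $\nu$. The law of $s=m+1$ samples from $Q_i$, labeled by $D_i$, has density
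$$L_i=\prod_{l:\ x_l\in X_0}\frac{1\{D_i(x_l)=y_l\}}{P_0\{D_i=y_l\}}$$
with respect to $\nu^s$.

Under $\nu^s$, condition on the labels and on which points lie in $X_0$. The $L_i$ are then independent, with mean one and second moment at most $p_i^{-s}$. The average of $L_1,\dots,L_N$ thus has variance at most $p_N^{-s}/N$, which tends to zero. So, for $i$ uniform on $\{1,\dots,N\}$, the joint law of the training sample and a test pair converges to $\nu^s$ in total variation. Hence $e_m(\mathcal B_\lambda)\ge\rho\alpha$ for every $m$.

Finally, comparing this bound at $\lambda=\lambda_0$ with part 2) of Theorem 3 gives $h\ge a$. □
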